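\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\V}{\mathcal V}
\newcommand{\Se}{\mathcal S}
\newcommand{\C}{\mathcal C}
\newcommand{\Nb}{\mathcal N}
\newcommand{\tx}{\widetilde x}

\begin{document}

\title{Well-Chosen Noise Can Let One Truth Seeker Steer\\ an Arbitrarily Large Crowd in Bounded Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How fast can one truth seeker correct a large society? Su and Yu showed that weak uniform noise eventually brings a Hegselmann--Krause group near the truth. Since one seeker has weight about $1/n$ in a crowd of $n$ agents, one expects this to take at least order $n$ steps. We prove that it does, for every noise that is blind to the truth and has a fixed strength below half the confidence threshold $\epsilon$. At strength exactly $\epsilon/2$, however, we construct a symmetric i.i.d.\ noise under which one seeker suffices in a time independent of $n$: with high probability, all opinions, measured before the next noise is added, come within any prescribed distance of the truth. Here the group starts in quasi-consensus, its mean and the truth are more than $\epsilon/2$ from the ends of the opinion interval, and the attraction strength times the initial error is below $\epsilon/2$, all with fixed margins. If $\epsilon>2/3$, any strength above $\epsilon/2$ allows every initial state. Our noise law has atoms, and we prove that no fixed atomless law can achieve bounded time.
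\end{abstract}

\section{Introduction}\label{Secintro}

In the Hegselmann--Krause (HK) model \cite{HK02}, each agent repeatedly averages the opinions that lie within a confidence threshold $\epsilon$ of its own. The truth seeking version \cite{HK06} adds a true value $A$, which attracts some of the agents. Without noise these seekers converge to $A$ \cite{KR11,Ch11}, although other agents may be left behind.

Noise changes this picture. Su, Chen and Hong \cite{SCH17} proved that nondegenerate zero-mean i.i.d.\ noise of strength at most $\epsilon/2$ drives the HK model to quasi-consensus, and noise was later studied as a means of control \cite{SCY18,SCYC}. Su and Yu \cite{SY17} read the noise as a free flow of information and added it to the truth seeking model. With $m\ge1$ seekers among $n$ agents, and uniform noise of strength up to order $m/n$, they showed that everybody almost surely ends up near $A$. The waiting time provided by their argument is at least exponential in $n$.

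It is natural to ask how far the time can be reduced by a better choice of noise. The noise must not know $A$, so all information about the truth has to come from the seekers. Forming a consensus does not settle the matter. Once the group is united at a false opinion, a lone seeker changes the average of each other agent by only $O(1/n)$. For this reason, macroscopic models of the noisy dynamics give the guiding agents a positive fraction of the population \cite{KPM}.

In this paper we show that noise can amplify an influence of order $1/n$ into a motion of the whole crowd, directed toward the truth, at a speed independent of $n$. We keep the update rule of \cite{SY17}, and the noise remains symmetric and i.i.d. We only mix rare shocks into the uniform law. For a group that starts in quasi-consensus, under the conditions of Theorem~\ref{mainthm}, strength $\epsilon/2$ suffices. Two lower bounds show that neither a smaller strength nor a law without atoms would do. For truths away from the boundary we also treat arbitrary initial states, with i.i.d.\ noise when $\epsilon>2/3$, and with time-varying noise when the attraction strength is below $\epsilon/2$. To our knowledge, no earlier result for this model gives a time independent of $n$ for a fixed number of seekers.

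Several ideas from elsewhere are related. Turning unbiased noise into directed motion is the principle of Brownian ratchets \cite{Re02}. The edge of a confidence interval is exploited in optimal opinion control \cite{HKKNR}, where a strategic agent observes the state and chooses its own position. In distributed computing, a single informed agent can convince a population in polylogarithmic time under the minority rule \cite{BCPTVZ}, while noisy communication can force slow spreading \cite{BFKN}. Our agents have no strategy and use the usual HK rule.

Section~\ref{Secmodel} sets up the model. Section~\ref{Secresult} states and proves the results, Section~\ref{Secex} gives an example, and Section~\ref{Secconc} lists what remains open.

\section{Preliminary and Formulation}\label{Secmodel}

\subsection{Truth Seeking Model}
Let $\V=\{1,\dots,n\}$, and let $\Se\subset\V$ be the set of $m\ge1$ seekers. We call $\C=\V\setminus\Se$ the \emph{crowd} and write $N=n-m\ge1$. Fix $\epsilon\in(0,1)$, an attraction strength $\alpha\in(0,1]$ and a truth $A\in[0,1]$. For opinions $x(t)\in[0,1]^n$ put
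\[
\Nb_i(t)=\{j\in\V:|x_j(t)-x_i(t)|\le\epsilon\},\qquad
\tx_i(t)=\frac1{|\Nb_i(t)|}\sum_{j\in\Nb_i(t)}x_j(t).
\]
The opinion of agent $i$ after communication is
\begin{equation}\label{zdef}
z_i(t)=\begin{cases}\tx_i(t),&i\in\C,\\ (1-\alpha)\tx_i(t)+\alpha A,&i\in\Se.\end{cases}
\end{equation}

\subsection{Free Information Flow}
As in \cite{SY17}, noise is then added and the result is truncated:
\begin{equation}\label{model}
x_i(t+1)=\Pi\big(z_i(t)+\xi_i(t+1)\big),\qquad \Pi(u)=\min\{1,\max\{0,u\}\}.
\end{equation}
We often use that $\Pi$ does not increase distances. The noise has \emph{strength} $\delta$ if always $|\xi_i(t)|\le\delta$. It is \emph{blind} if the joint law of all the $\xi_i(t)$ does not depend on $A$. The term i.i.d.\ refers to both agents and times.

\subsection{Approach Truth}
\begin{defn}
The errors of the group after and before communication are
\[
D^A(t)=\max_{i\in\V}|z_i(t)-A|,\qquad d^A(t)=\max_{i\in\V}|x_i(t)-A|.
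\]
A state $x$ is a \emph{quasi-consensus} if $\max_{i,j}|x_i-x_j|\le\epsilon$.
\end{defn}
The error used in \cite{SY17} is $d^A$. It includes the latest noise, and $d^A(t+1)\le D^A(t)+\delta$. Since our shocks are not small, we mainly work with $D^A$ and return to $d^A$ in Corollary~\ref{cor}.

\section{Main Results}\label{Secresult}

Write $h=\epsilon/2$, and for $0<\phi<1/2-h$ let $I_\phi=[h+\phi,\,1-h-\phi]$.

\begin{thm}\label{mainthm}
Let $\epsilon\in(0,1)$, $\alpha\in(0,1]$, $\delta\ge h$, $\sigma\in(0,h)$ and $\phi\in(0,1/2-h)$. There are a symmetric law $\nu$ on $[-\delta,\delta]$ and constants $T,\gamma>0$, depending only on these five numbers, such that the following hold under i.i.d.\ noise with law $\nu$, for all $1\le m\le\gamma n$ and all $A\in I_\phi$.
\begin{enumerate}
\item[(i)] Let $x(0)$ be a quasi-consensus whose mean $x_0$ satisfies $\alpha|x_0-A|\le\sigma$. If $\delta=h$, assume also $x_0\in I_\phi$. Then
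\[
P\{D^A(t)\le\phi\ \text{ for all }T\le t\le2T\}\ge1-\phi .
\]
\item[(ii)] Let $\delta>h$ and $\sigma\ge1-\epsilon$ (such a $\sigma$ exists exactly when $\epsilon>2/3$). Then for every $x(0)\in[0,1]^n$ and every $t\ge2T$,
\[
P\{D^A(t)\le\phi\}\ge1-\phi .
\]
\end{enumerate}
\end{thm}

\begin{rem}
The same $\nu$ and $T$ serve for a single seeker and every $n\ge1/\gamma$. The law $\nu$ is a uniform law mixed with at most eight atoms, whose total mass can be made arbitrarily small.
\end{rem}

For the lower bounds we run two copies of (\ref{zdef})--(\ref{model}) with the same initial state and the same noise, but with truths $A$ and $A'$. Primes refer to the second copy.

\begin{thm}\label{lowthm}
Let the noise have strength $\delta<h$, let $m/n\le h-\delta$, and let $x(0)$ be a quasi-consensus. Then $|z_i(t)-z_i'(t)|\le2m(t+1)/n$ for all $i\in\C$ and $t\ge0$. Consequently, if a blind noise gives both $P\{D^A(t)\le\phi\}>1/2$ and $P\{D^{A'}(t)\le\phi\}>1/2$, then
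\[
t+1\ge\big(|A-A'|-2\phi\big)\frac{n}{2m}.
\]
\end{thm}

\begin{thm}\label{atomthm}
Let the noise be i.i.d.\ with a fixed law that has no atoms, of any strength. For each fixed $t$,
\[
\Delta_t:=\sup_{x(0),A,A'}\ \frac1n\sum_{i\in\V}E|z_i(t)-z_i'(t)|\longrightarrow0\qquad\text{as }m/n\to0 .
\]
\end{thm}

\begin{rem}
For small $\phi$, one initial consensus satisfies the hypotheses of Theorem~\ref{mainthm}(i) for two truths with $|A-A'|>2\phi$. By Theorem~\ref{lowthm}, $\epsilon/2$ is then the least strength at which Theorem~\ref{mainthm}(i) can hold, even if biased, correlated or time-varying blind noise is allowed. The noise of \cite{SY17} has strength at most $\epsilon/3$, so it lies on the slow side. Moreover, Theorem~\ref{mainthm}(i) gives $\Delta_T\ge(1-2\phi)(|A-A'|-2\phi)$, so by Theorem~\ref{atomthm} its law must have atoms.
\end{rem}

If the noise may change with time, we can finish with the weak uniform noise of \cite{SY17} and keep the group near the truth forever.

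\begin{cor}\label{cor}
Let $\delta>h$ and $\phi\in(0,1/2-h)$, and suppose that $\alpha<h$ or $\epsilon>2/3$. There are constants $T',\gamma'>0$ and, for each $n$, a blind noise of strength $\delta$ whose vectors $\xi(t)$ are independent and symmetric, such that
\[
P\{d^A(t)\le\phi\ \text{ for all }t\ge T'\}\ge1-\phi
\]
for all $1\le m\le\gamma'n$, $A\in I_\phi$ and $x(0)\in[0,1]^n$. When $\epsilon\le2/3$, this noise begins with shocks common to all agents.
\end{cor}

We first define $\nu$, then prove three lemmas, and then give the proofs of these statements.

\subsection{The Noise Law}

Choose any $c$ with
\begin{equation}\label{cdef}
0<c\le\tfrac1{20}\min\{\alpha\phi,\ h-\sigma\},\qquad\text{and } c\le\delta-h\ \text{ if }\delta>h .
\end{equation}
Put $r=c/100$ and $\theta=10c/\alpha$, so that $10c\le\theta\le\phi/2$. For a small $\tau>0$ put
\[
q=\tau^5,\qquad p=\tau^8,\qquad g=\tau^9,\qquad v=h(1-2r)pq^3=h(1-2r)\tau^{23}.
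\]
Note that $q^2\ll g\ll p\ll q$. The law $\nu$ is given by the following table.
\begin{center}
\begin{tabular}{lll}
name&value&probability (of each sign)\\ \hline
probe&$\pm(h-2c)$&$r$\\
drive&$\pm(h-g)$&$q$\\
tie&$\pm h$&$p$\\
guard&$\pm(h+c)$&$\tau^{20}$ if $\delta>h$, and $0$ if $\delta=h$
\end{tabular}
\end{center}
With the remaining probability the draw is a \emph{core} draw, uniform on $[-c,c]$. Drives, ties and guards are called \emph{wide}. Counting signs, there are nine \emph{types} of draw.

Here is the idea. Suppose that the crowd lies above the truth, so that a seeker sits somewhat below the crowd.
\begin{enumerate}
\item When the seeker draws a negative probe, the agents with a positive probe lose sight of it. They end up above the majority, though only by order $1/n$.
\item Opposite ties differ by exactly $\epsilon$, so this tiny difference decides who hears whom at the next step. It displaces a fraction of the crowd that does not depend on $n$, by an amount that does not depend on $n$. More agents are displaced downward than upward.
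\item Displaced agents who then draw a drive in the same direction lose sight of the opposite drives. The HK rule does not conserve the mean when neighborhoods have different sizes, and the mean moves down by about $v$.
\end{enumerate}
The guards serve only to keep the crowd away from the ends of $[0,1]$.

From now on the constants in $O(\cdot)$ depend only on $\epsilon,\alpha,\delta,\sigma,\phi,c$, and $\tau$ is sufficiently small in terms of these. We assume $m/N\le\tau^{25}$.

The \emph{mass} of a subset of $\C$ is its size divided by $N$. The mass of a set of pairs is its size divided by $N^2$. Let $\bar x(t)$, $\bar\xi(t)$ and $y(t)$ be the averages of $x_i(t)$, $\xi_i(t)$ and $z_i(t)$ over $\C$. Put
\[
e(t)=y(t)-A,\qquad o_i(t)=z_i(t)-y(t)\quad(i\in\C),\qquad \omega(t)=\max\{h-y(t),\ y(t)+h-1\}.
\]
We split the motion of the crowd as
\[
y(t+1)-y(t)=W(t+1)+H(t+1),\qquad W(t+1)=\bar x(t+1)-y(t)-\bar\xi(t+1).
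\]
Thus $W$ is the average correction made by the truncation $\Pi$.

Time $t$ is \emph{cohesive} if $|\tx_i(t)-y(t)|\le c/10$ for all $i\in\V$. In that case
\begin{equation}\label{seeker}
|z_k(t)-(y(t)-\alpha e(t))|\le c/10,\qquad k\in\Se .
\end{equation}
It is \emph{tight} if, in addition, $\alpha|e(t)|\le h-3c$. Two crowd members who are not neighbors form a \emph{cut pair}. Let $M_i$ be the set of crowd members cut from $i$, and let $\mu_i$ be its mass.

Finally, let $\Gamma_t$ be the following event. For each triple of types, the mass of the crowd members who draw these types at times $t+1,t+2,t+3$ is within $\tau^{25}$ of its expectation, and $|\bar\xi|\le\tau^{25}$ at these three times. By Hoeffding's inequality,
\begin{equation}\label{hoeff}
P(\Gamma_t^c)\le2(9^3+3)\exp(-N\tau^{50}/2).
\end{equation}

\subsection{Preliminary Lemmas}

\begin{lem}\label{onestep}
Suppose that $t$ is tight and $\Gamma_t$ holds. Then the following hold at time $t+1$.
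\begin{enumerate}
\item[(a)] The members of a cut pair have wide draws of opposite signs. In particular, $\mu_i=O(q)$ for $i\in\C$, and $\mu_i=0$ unless $i$ has a wide draw.
\item[(b)] For $i\in\C$,
\begin{equation}\label{zform}
z_i-\bar x=-\frac1{N(1-\mu_i)}\sum_{j\in M_i}(x_j-\bar x)+O(\tau^{25}).
\end{equation}
List each cut pair as $(i,j)$, where $i$ has the negative draw. Then
\begin{equation}\label{Hform}
H=\frac1{N^2}\sum_{(i,j)\text{ cut}}K_{ij}+O(\tau^{25}),\qquad
K_{ij}=-\frac{x_j-\bar x}{1-\mu_i}-\frac{x_i-\bar x}{1-\mu_j}.
\end{equation}
Moreover, $H=O(q^2)$ and $o_i=O(\mu_i+q^2)$.
\item[(c)] If $|e(t)|\le\phi/2$, no crowd member is truncated. Otherwise every truncation in the crowd acts in the direction of $-e(t)$. Always $|W|\le2c$, and $|W|\le3r$ if no core draw in the crowd is truncated.
\item[(d)] Time $t+1$ is cohesive.
\end{enumerate}
In particular,
\begin{equation}\label{crude}
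|e(t+1)-e(t)|\le|W|+|H|\le3c,\qquad |e(t+1)|\le|e(t)|+O(q^2).
\end{equation}
\end{lem}

\begin{proof}
(a) If one of two crowd members has a draw that is not wide, their distance is at most $c/5+(h-2c)+(h+c)<\epsilon$. If they have wide draws of the same sign, it is less than $3c$.

(b) Since $\sum_{j\in\C}(x_j-\bar x)=0$,
\begin{equation}\label{exact}
\tx_i-\bar x=\frac{-\sum_{j\in\C\setminus\Nb_i}(x_j-\bar x)+\sum_{k\in\Se\cap\Nb_i}(x_k-\bar x)}{|\C\cap\Nb_i|+|\Se\cap\Nb_i|},\qquad i\in\V .
\end{equation}
This gives (\ref{zform}), because $m/N\le\tau^{25}$. Averaging over $\C$ and using $H=y-\bar x+\bar\xi$ gives (\ref{Hform}). By (a) the cut pairs have mass $O(q^2)$. So $H$ and $y-\bar x$ are $O(q^2)$, and the bound on $o_i$ follows from (\ref{zform}).

(c) If $e(t)\ge-\phi/2$, then $z_i(t)+\xi_i(t+1)\ge(h+\phi/2-c/10)-(h+c)>0$ for $i\in\C$, so nobody in the crowd is truncated at $0$. Likewise nobody in the crowd is truncated at $1$ if $e(t)\le\phi/2$. The correction to agent $i$ is at most $|\xi_i|\le1$, and the non-core draws have mass $2r+O(q)\le3r$. This gives both bounds on $W$.

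(d) By (\ref{seeker}), the distance from a seeker to a crowd member with a core draw is at most $(h-3c)+c/5+(h+c)+c<\epsilon$. Together with (a), this shows that every agent is a neighbor of all crowd members with core draws. The rest of the crowd has mass $\mu=2r+O(q)$. So (\ref{exact}) gives
\[
|\tx_i-\bar x|\le\frac{\mu+m/N}{1-\mu}\le3r\qquad(i\in\V),
\]
and hence $|\tx_i-y|\le6r\le c/10$.

Finally, (\ref{crude}) follows from (b), (c) and $2c\le\phi/2$.
\end{proof}

The next lemma is the amplification step.

\begin{lem}\label{cascade}
Suppose that $t,t+1,t+2$ are tight and that $\Gamma_t,\Gamma_{t+1},\Gamma_{t+2}$ hold.
\begin{enumerate}
\item[(a)] Let $\omega(t+2)\le-c/2$ and $|e(t+2)|\ge\theta$. Put $F=1$ if at time $t+1$ some seeker has a non-core draw of sign opposite to $e(t+2)$, and $F=0$ otherwise. Then
\[
H(t+3)=-\operatorname{sgn}(e(t+2))\,vF+O(\tau v).
\]
\item[(b)] If $\omega(t+2)>-c/2$ and $\delta>h$, then $|W(t+3)|\ge|H(t+3)|+v$.
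\end{enumerate}
\end{lem}

\begin{proof}
We call the updates at times $t+1,t+2,t+3$ steps 1, 2, 3. The subsets of $\C$ used below are determined by types, so $\Gamma_t$ gives their masses up to $O(\tau^{25})$.

\emph{Bounds common to both parts.} Let $B$ consist of the crowd members who have wide draws at both steps 1 and 2, or a guard at step 2. Let $G$ consist of the members of $\C\setminus B$ who draw a tie at step 2, and let $R=\C\setminus(B\cup G)$. The masses of $B$ and $G$ are $O(q^2)$ and $O(p)$.

Consider a cut pair at step 2 with no member in $B$. Neither member had a wide draw at step 1. By (\ref{zform}), their values of $z(t+1)$ differ by $O(\tau^{25})$, which is less than $g$. So both must have drawn ties at step 2, that is, both lie in $G$. Lemma~\ref{onestep}(b) now gives
\begin{equation}\label{offs}
o_i(t+2)=O(q^2)\ \text{ on }R,\qquad o_i(t+2)=O(q)\ \text{ on }\C .
\end{equation}

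At step 3, the cut pairs that involve a guard draw have mass $O(\tau^{20}q)=O(\tau^{25})$. We absorb them into the error term of (\ref{Hform}) and disregard them from now on. Since $q^2\ll g$, two members of $R$ can be cut only if both draw ties. The members of $B\cup G$ with a wide draw at step 3 have mass $O(pq)$. Hence the cut pairs at step 3 have mass
\begin{equation}\label{pairmass}
O(p^2+pq^2)=O(p^2).
\end{equation}

\emph{Part (a).} The model is symmetric under $x\mapsto1-x$, $A\mapsto1-A$, so let $e(t+2)>0$. By (\ref{crude}), $\omega(t)$ and $\omega(t+1)$ are at most $6c$. Since $h\ge20c$, no core draw in the crowd is truncated at steps 1 and 2. So $y$ moves by at most $4r$ in each of them, and $\omega\le-c/4$ at times $t,t+1,t+2$. It follows that in the crowd only guards are truncated, and $W=O(\tau^{20})$ at all three steps. In particular,
\[
5c\le\alpha e(t)\le h-3c .
\]

\emph{Step 1.} Let $i\in\C$ have a draw that is not wide. Then $i$ is a neighbor of the whole crowd. For a seeker $k$, by (\ref{seeker}), the difference $x_i-x_k$ before truncation is within $c/5$ of $\alpha e(t)+\xi_i-\xi_k$. Therefore it always exceeds $-\epsilon$. If $\xi_i\le c$ or $\xi_k\ge-c$, it is at most $(h-3c)+(h+2c)+c/5<\epsilon$, and the two agents are neighbors.

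In the remaining case $i$ has a positive probe and $k$ has a negative non-core draw. The difference is then at least $5c+2(h-2c)-c/5>\epsilon$. Neither agent is truncated, since $z_k(t)\ge A-c/10$. So they are not neighbors.

Let $U$ be the set of crowd members with a positive probe at step 1. If $F=0$, all crowd members whose draw is not wide hear everybody, and they have exactly the same value of $z(t+1)$. If $F=1$, those outside $U$ still hear everybody, while the members of $U$ miss exactly the seekers with negative non-core draws. These seekers lie below $y(t)-h+2c$, whereas the mean of all opinions is $y(t)+O(\tau^{20})$. So the members of $U$ share a strictly larger value of $z(t+1)$.

\emph{Step 2.} If $i,j\in G$ draw $-h$ and $+h$, then
\[
x_j(t+2)-x_i(t+2)=\epsilon+z_j(t+1)-z_i(t+1).
\]
This pair is cut exactly when $F=1$, $j\in U$ and $i\notin U$.

If $F=1$, let $G^+$ be the members of $G\cap U$ who draw $+h$, and let $G^-$ be the members of $G\setminus U$ who draw $-h$. Their masses are $rp+O(pq)$ and $(1-r)p+O(pq)$. If $F=0$, let both sets be empty. Put $Q=\C\setminus(B\cup G^+\cup G^-)$, which has mass $1-O(p)$.

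Outside $B$, the cut pairs at step 2 are exactly those of $G^-\times G^+$. Also $x_j-\bar x=\pm h+O(q)$ on $G^\pm$. So (\ref{zform}) and $y-\bar x=O(q^2)$ give
\begin{equation}\label{offs2}
o_i(t+2)=O(q^2)+\begin{cases}-hrp,&i\in G^-,\\ h(1-r)p,&i\in G^+,\\ 0,&i\in Q.\end{cases}
\end{equation}

\emph{Step 3.} Write $o_i=o_i(t+2)$. For a cut pair $(i,j)$ we have $x_i-\bar x=-h+o_i+O(g)$ and $x_j-\bar x=h+o_j+O(g)$. Since $(1-\mu_i)^{-1}=1+\mu_i+O(q^2)$,
\begin{equation}\label{Kexp}
K_{ij}=h(\mu_j-\mu_i)+O(|o_i|+|o_j|+g).
\end{equation}
In particular, $K_{ij}=O(q)$. By (\ref{offs2}), two members of $Q$ with non-guard draws are cut only if both draw ties. So $\mu_i=O(p)$ for every $i\in Q$ with a non-guard draw. We divide the cut pairs into four classes.
\begin{enumerate}
\item \emph{Both members lie in $Q$.} These pairs have mass $O(p^2)$, and $K_{ij}=O(p)$. They contribute $O(p^3)=O(\tau^{24})$ to (\ref{Hform}).
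\item \emph{One member lies in $B$.} The members of $B$ with a wide draw at step 3 have mass $O(q^3)$, so these pairs have mass $O(q^4)$. They contribute $O(q^5)=O(\tau^{25})$.
\item \emph{No member lies in $B$, one lies in $G^+\cup G^-$, and either the other does too or one of the two draws a tie.} These pairs have mass $O(p^2q)$. They contribute $O(p^2q^2)=O(\tau^{26})$.
\item \emph{Both members draw drives, one lies in $Q$ and the other in $G^+\cup G^-$.} This requires $F=1$. Here $x_j-x_i=\epsilon-2g+o_j-o_i$. By (\ref{offs2}) and $q^2\ll g\ll p$, such a pair is cut exactly when $i\in G^-$ or $j\in G^+$.

If $i\in G^-$, then $i$ is cut from all positive drives in $Q$, and only from positive wide draws. So $\mu_i=q+O(p)$, and $K_{ij}=-hq+O(p)$ by (\ref{Kexp}). These pairs have mass $(1-r)pq^2+O(pq^3)$. In the same way, the pairs with $j\in G^+$ have $K_{ij}=hq+O(p)$ and mass $rpq^2+O(pq^3)$.
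\end{enumerate}
Adding the four classes,
\[
H(t+3)=F\,hpq^3\big(r-(1-r)\big)+O(\tau^{24})=-vF+O(\tau v).
\]

\emph{Part (b).} Put $w=\max\{\omega(t+2),0\}$. By (\ref{offs}), a non-guard draw at step 3 is truncated by at most $w+O(q)$, and so $W=O(w+q)$. Each cut pair therefore has $x_i-\bar x=-h+O(w+q)$ and $x_j-\bar x=h+O(w+q)$. This gives $K_{ij}=O(w+q)$, and by (\ref{pairmass}),
\[
|H|+v=O(p^2w+\tau^{21}).
\]
All truncations have the same sign, by Lemma~\ref{onestep}(c). The guards directed at the nearer end of $[0,1]$ are truncated by at least $c/2-O(q)$, so $|W|\ge c\tau^{20}/4$. The ties directed at that end are truncated by at least $w-O(q)$, so $pw\le2|W|+O(pq)$. Hence
\[
|H|+v=O(p|W|+\tau^{21})=O(\tau)|W|\le|W|. \qedhere
\]
\end{proof}

Put $L=\lceil\tau^{-1/2}\rceil$ and $T=\lceil2L/v\rceil$.

\begin{lem}\label{drift}
If $\tau$ is small enough, and $\gamma$ is small enough in terms of $\tau$, the following holds for $1\le m\le\gamma n$. Suppose that time $0$ is cohesive, that $\alpha|e(0)|\le\sigma$, and that $y(0)\in I_\phi$ if $\delta=h$. Then with probability at least $1-\phi/2$ we have $D^A(t)\le\phi$ for all $T\le t\le2T$.
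\end{lem}

\begin{proof}
Fix a seeker $k$. Let $\mathcal E$ be the event that $\Gamma_t$ holds for $0\le t\le2T$, and that $k$ draws both probe values within every $L$ consecutive times in $[1,2T]$. The second condition fails with probability at most $4T(1-r)^L$. This tends to $0$ with $\tau$, because $T=O(\tau^{-24})$. Fix $\tau$ so that it is at most $\phi/4$. For small $\gamma$, the inequalities $1\le m\le\gamma n$ force $m/N\le\tau^{25}$ and make $N$ as large as we wish. So (\ref{hoeff}) gives $P(\mathcal E)\ge1-\phi/2$.

On $\mathcal E$ we prove by induction, for $t\le2T$, that time $t$ is tight, that $\omega(t)\le-c/2$ if $\delta=h$, and that
\begin{equation}\label{ind}
|e(t)|\le\max\Big\{\theta,\ |e(0)|-\frac{vt}{2L}\Big\}+c .
\end{equation}
This is clear for $t=0$. Assume it for all times before $t$. Time $t$ is cohesive by Lemma~\ref{onestep}(d). Tightness will follow from (\ref{ind}), since $\max\{10c,\sigma\}+c\le h-3c$. For $t\le2$ the other two claims follow from (\ref{crude}) and $\phi\ge20c$.

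For $t>2$, let $s$ be the least integer in $[2,t]$ such that $|e(u)|\ge\theta$ for all $s\le u<t$. By (\ref{crude}), the sign of $e$ is constant on $[s,t]$. For $s\le u<t$ apply Lemma~\ref{cascade} at time $u-2$. One of its two parts applies by the induction hypothesis. The term $W$ never points away from $A$, and $|W|+|H|<\theta$. So in both cases
\[
|e(u+1)|\le|e(u)|-vF_u+O(\tau v),
\]
where $F_u$ indicates that at time $u-1$ the seeker $k$ draws the probe of sign opposite to $e(u)$. Summing, and using $\tau L\to0$, we get
\[
|e(t)|\le|e(s)|-v\Big\lfloor\frac{t-s}L\Big\rfloor+O(\tau v)(t-s)\le|e(s)|+v-\frac{v(t-s)}{2L}.
\]
If $s>2$, then $|e(s-1)|<\theta$, and (\ref{crude}) gives $|e(t)|\le\theta+c$. If $s=2$, then (\ref{ind}) follows from $|e(2)|\le|e(0)|+O(q^2)$. In this case $e(t)$ also has the sign of $e(0)$, because $|e(2)|\ge\theta>6c$.

In both cases $y(t)$ is within $\theta+c\le0.55\phi$ of the segment joining $A$ to $y(0)$. When $\delta=h$ this segment lies in $I_\phi$, so $\omega(t)\le-c/2$. This completes the induction.

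For $T\le t\le2T$, cohesion and (\ref{ind}) give $D^A(t)\le\theta+c+c/10\le\phi$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{mainthm}]
(i) In a quasi-consensus every $\tx_i(0)$ equals $x_0$. So time $0$ is cohesive with $y(0)=x_0$, and Lemma~\ref{drift} applies.

(ii) Here $3h-1\ge h-\sigma\ge20c$. We show that any state becomes cohesive in bounded time. Fix $t$, condition on the past, and put
\[
u=\min\Big\{h-4c,\ \min_{i\in\C}z_i(t)\Big\},\qquad
\psi(z)=E\big[(\Pi(z+\xi)-u)\mathbf 1_{\{z+\xi\le\epsilon\}}\big],\quad \xi\sim\nu .
\]
We claim that $\psi(z)\ge rc$ for all $z\in[u,1]$.
\begin{itemize}
\item If $z\le h-3c$, the indicator always equals $1$. The noise has mean zero, truncation acts only upward, and a negative probe is truncated by at least $c$.
\item If $h-3c<z\le\epsilon-c$, the core draws contribute at least $(z-u)/2\ge c/2$. The other draws contribute at least $-3r$.
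\item If $z>\epsilon-c$, every draw gives $z+\xi\ge h-2c\ge u+2c$. A negative probe gives $z+\xi\le1-h+2c\le\epsilon$.
\end{itemize}
This proves the claim. By Hoeffding's inequality, except with probability $\exp(-Nr^2c^2/8)$,
\[
\sum_{j\in\V}(x_j(t+1)-u)\mathbf 1_{\{x_j(t+1)\le\epsilon\}}\ge rcN/2-m\ge rcn/4 .
\]
Then the opinions in $[0,\epsilon]$ have mean at least $u+rc/4$. Every neighborhood is obtained from this set of opinions by adding larger ones and then deleting smallest ones. Neither operation lowers the mean, so $z_i(t+1)\ge u+rc/4$ for all $i\in\C$. The mirror argument controls $\max_{i\in\C}z_i$.

Let $T_0=\lceil4/(rc)\rceil+1$, so that $T_0\le T$ for small $\tau$. Decrease $\gamma$ if necessary. Then, with probability at least $1-\phi/2$, the event $\Gamma_{T_0-1}$ holds and $z_i\in[h-4c,\,1-h+4c]$ for all $i\in\C$ at both times $T_0-1$ and $T_0$.

On this event the crowd members with core draws at time $T_0$ lie in $[h-5c,\,1-h+5c]\subset[1-\epsilon,\epsilon]$. They are therefore neighbors of everybody, and the proof of Lemma~\ref{onestep}(d) shows that $T_0$ is cohesive. Also $|e(T_0)|\le1-\epsilon-\phi+4c\le\sigma$. Lemma~\ref{drift} and the Markov property give
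\[
P\{D^A(T_0+T)\le\phi\}\ge1-\phi
\]
from every initial state. For $t\ge2T$, apply this from time $t-T_0-T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowthm}]
We adapt the observation of \cite{SCH17} that weak noise preserves quasi-consensus. Suppose that the crowd has diameter at most $\epsilon$ at time $t$. Then the identity (\ref{exact}) gives $|z_i(t)-\bar x(t)|\le m/n$ for $i\in\C$. So the diameter of the crowd at time $t+1$ is at most $2m/n+2\delta\le\epsilon$.

By induction these bounds hold at all times in both copies. Hence, for $i\in\C$,
\[
|x_i(t+1)-x_i'(t+1)|\le|z_i(t)-z_i'(t)|\le|\bar x(t)-\bar x'(t)|+2m/n ,
\]
and the first assertion follows by induction. A blind noise can be used for both copies at once. Two events of probability greater than $1/2$ intersect, so $|A-A'|\le2\phi+2m(t+1)/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{atomthm}]
Let $\rho(u)$ be the supremum of the probabilities that the noise falls in an interval of radius $u$. Since the law has no atoms, $\rho(u)\to0$ as $u\to0$. Clearly $\Delta_0\le m/n$. Fix $\lambda>0$ and $u>0$ with $2u<\min\{\epsilon,1-\epsilon\}$, and consider time $t+1$.

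The expected fraction of agents with $|x_i-x_i'|>u$ is at most $\Delta_t/u$. If two other agents $i,j$ are neighbors in exactly one copy, then $\big||x_i-x_j|-\epsilon\big|\le2u$. At least one of $x_i,x_j$ then lies in $(0,1)$ and was not truncated. Conditioning on the other, we see that this event has probability at most $4\rho(2u)$. Therefore
\[
\frac1{n^2}\sum_iE|\Nb_i\triangle\Nb_i'|\le2\Delta_t/u+4\rho(2u).
\]
Cover $[0,1]$ by $\lceil1/\epsilon\rceil$ intervals of length $\epsilon$. Agents in the same interval are neighbors, so at most $\lambda n\lceil1/\epsilon\rceil$ agents have $|\Nb_i|\le\lambda n$. For the others we use
\[
|\Nb_i|(\tx_i-\tx_i')=\sum_{j\in\Nb_i}(x_j-x_j')+\sum_{j\in\Nb_i}(x_j'-\tx_i')-\sum_{j\in\Nb_i'}(x_j'-\tx_i').
\]
The right side has absolute value at most $\sum_j|x_j-x_j'|+|\Nb_i\triangle\Nb_i'|$. It follows that
\[
\Delta_{t+1}\le\frac mn+\lambda\lceil1/\epsilon\rceil+\frac{\Delta_t+2\Delta_t/u+4\rho(2u)}{\lambda}.
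\]
Let $m/n\to0$, then $u\to0$, and then $\lambda\to0$. The theorem follows by induction on $t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $\phi'=\min\{\phi,\epsilon\}/6$. If $\epsilon>2/3$, use Theorem~\ref{mainthm}(ii) with precision $\phi'$.

Otherwise $\alpha<h$. Begin by giving all agents the same shock $\pm h$, with an independent fair sign at each step. A positive shock raises the smallest opinion by at least $h-\alpha$, or takes it to $1$. So a run of $\lceil1/(h-\alpha)\rceil$ positive shocks produces a consensus, and further common shocks keep the diameter at most $\alpha$. After a number of steps independent of $n$, the state is thus a quasi-consensus with probability at least $1-\phi'$. Now use Theorem~\ref{mainthm}(i) with $\sigma=\alpha$ and precision $\phi'$.

In both cases there is a time $t_1$, independent of $n$, with $P\{D^A(t_1)\le\phi'\}\ge1-2\phi'$. After $t_1$ use i.i.d.\ uniform noise of strength $\delta'=\alpha\phi'/n$. We claim that on this event, for all $t>t_1$, the mean of all opinions is within $2\phi'$ of $A$ and $d^A(t)\le3\phi'$.

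The claim is clear for $t=t_1+1$. If it holds at $t$, all agents are neighbors, so $D^A(t)\le2\phi'$. Hence $d^A(t+1)\le3\phi'$, and nobody is truncated. The error of the mean becomes at most $(1-m\alpha/n)2\phi'+\delta'\le2\phi'$. This proves the claim, and we take $T'=t_1+1$.
\end{proof}

\section{An Example}\label{Secex}

Take $\epsilon=0.2$ and $\alpha=0.5$, the values simulated in \cite{SY17}, and let there be one seeker. Suppose that everybody initially holds the opinion $0.65$, and that the truth is either $0.8$ or $0.5$. We want one noise that achieves precision $\phi=0.01$, with probability at least $0.99$, in both cases.

If the strength is $\delta<0.1$ and $n\ge1/(0.1-\delta)$, Theorem~\ref{lowthm} shows that at least $0.14n-1$ steps are needed. At $\delta=0.1$, Theorem~\ref{mainthm}(i) applies with $\sigma=0.09$. It gives one symmetric law and one time $T$ that work for both truths and all large $n$. The crowd moves up in the first case and down in the second, although the two systems differ only in the update of a single agent.

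\section{Conclusions}\label{Secconc}

For a united group under the conditions of Theorem~\ref{mainthm}(i), and for small target error, $\epsilon/2$ is the exact noise strength at which one truth seeker becomes able to correct everybody in a time independent of the group size. Below it, every blind noise needs at least linear time.

The construction shows what the model permits, and we do not offer it as a description of real media. It relies on two noise values that differ by exactly $\epsilon$, and the constants $T$ and $1/\gamma$ are far too large to simulate. Three questions remain open here. Can a fixed i.i.d.\ law work from every initial state when $\epsilon\le2/3$? What happens for truths within $\epsilon/2$ of the boundary? What is the best possible time for laws with a smooth density?

\end{document}
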